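# Exact Local Reconstruction Error Bounds and Tangent Proximity in Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** A Manifold Learning procedure encodes the points of a low-dimensional manifold and decodes them onto an estimated manifold. Bernstein and Kuleshov stated an asymptotic lower bound for its maximum reconstruction error near a point, in terms of the error at that point and the angle between the two tangent spaces. We show that their inequality can fail when the error at the point is nonzero, and we find the best possible bound under curvature constraints. The new bound is non-asymptotic and is attained for every neighborhood size, dimension and codimension. We also prove that, for any continuous encoder, accurate reconstruction forces tangent proximity, with an optimal constant. Finally, we obtain in every codimension the sharp error threshold below which projection onto the estimated manifold is a homeomorphism.

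## 1 Introduction

In Manifold Learning (ML), the data lie on an unknown $q$-dimensional **Data manifold** $\mathbf X\subset\mathbb R^p$, $1\le q<p$. An ML-solution $\theta=(h,g)$ consists of an **Embedding mapping** (encoder) $h$ and a **Reconstruction mapping** (decoder) $g$. The decoder parameterizes a $q$-dimensional **Estimated manifold** $\mathbf X_g$. A point $X$ is reconstructed as $r_\theta(X)=g(h(X))$, with error $\delta_\theta(X)=\|X-r_\theta(X)\|$. How well the solution generalizes from a point $X_0$ to its neighbors is measured by

$$\delta_\theta(X_0,\varepsilon)=\sup\{\delta_\theta(X):X\in U_\varepsilon(X_0)\},\qquad U_\varepsilon(X_0)=\{X\in\mathbf X:\|X-X_0\|\le\varepsilon\}.$$

Put $\delta=\delta_\theta(X_0)$. Let $\zeta\in[0,\pi/2]$ be the largest principal angle between the tangent spaces to $\mathbf X$ at $X_0$ and to $\mathbf X_g$ at $r_\theta(X_0)$, so that $\sin\zeta$ is their distance in the projection 2-norm. Theorem 1 of Bernstein and Kuleshov [2] concerns the case in which $\mathbf X$ lies in a tube around $\mathbf X_g$ and $r_\theta$ is the nearest-point projection. It states that

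$$\delta_\theta^2(X_0,\varepsilon)\ge\delta^2+\varepsilon^2\sin^2\zeta+o(\varepsilon^2),\qquad\varepsilon\to0.\tag{1}$$

This inequality motivated Tangent Bundle Manifold Learning, and the asymptotic analysis was continued in Ref. [3]. It gives no information at a prescribed $\varepsilon$. It also needs a correction when $\delta>0$.

**Example 1.** Let $\mathbf X$ be the helix $(\delta\cos t,\delta\sin t,t\delta\cot\zeta)$, where $\delta>0$ and $0<\zeta<\pi/2$. Let $\mathbf X_g$ be its axis and $r_\theta$ the orthogonal projection. The error equals $\delta$ everywhere and the tangent angle equals $\zeta$ everywhere, so (1) fails. The proof in Ref. [2] squares a first-order expansion of $X-r_\theta(X)$. This loses the product of the constant term and the remainder, which is also of order $\varepsilon^2$. □

Curvature must therefore enter the bound. Several earlier results relate distance, curvature and tangent angles.

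- For functions, the model is Landau's inequality $\|f'\|_\infty^2\le2\|f\|_\infty\|f''\|_\infty$ on the line [12]. Schoenberg [16] studied versions for vector-valued motions.
- For sets of positive reach, Hausdorff proximity is known to control normal directions at a square-root rate [5]. Estimates of this kind are used in manifold estimation [9], and minimax rates for tangent spaces are given in Ref. [1].
- The optimal bound for tangent variation along a *single* manifold is known [4], [13].
- The closest sharp result for *two* manifolds is due to Chazal, Lieutier and Rossignac [6]. Two **hypersurfaces** of reach at least $\rho$ project homeomorphically onto each other if their Hausdorff distance is less than $(2-\sqrt2)\rho$, and this constant is tight.

In recent work on autoencoders, tangent accuracy appears as a separate penalty [11] or hypothesis [15]. We know of no earlier determination of the optimal local bound.

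In this paper we determine that bound. Suppose that the normal curvatures of $\mathbf X$ and $\mathbf X_g$ are at most $1/a$ and $1/b$. We find the **least possible value** of $\delta_\theta(X_0,\varepsilon)$ for all $\varepsilon>0$, $\delta<\min(a,b)$ and $\zeta<\pi/2$. In codimension at least two, the answer is governed by

$$\Lambda=1-\frac\delta a-\frac{\cos^2\zeta}{1-\delta/b}.\tag{2}$$

The optimal coefficient of $\varepsilon^2$ in (1) is $\max(\Lambda,0)$, which equals $\sin^2\zeta$ when $\delta=0$. The bound does not require the tube hypothesis, which trained decoders may violate [10], and $\mathbf X_g$ may intersect itself.

Our lower bound uses empty tangent balls, a standard device in the theory of reach [6], [8]. The additional work consists in choosing the best ball in higher codimension, handling immersed manifolds, and constructing the extremal pairs.

Section 2 gives the definitions and two lemmas. The local bound is proved and evaluated in Section 3, and Section 4 shows that it is attained. Section 5 treats arbitrary continuous encoders and extends the theorem of Ref. [6] to every codimension and to unequal reaches.

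## 2 Manifold Learning with bounded curvature

A **$\rho$-curve** is a unit-speed curve in $\mathbb R^p$ whose velocity is $1/\rho$-Lipschitz. We call a connected $C^1$ manifold without boundary, immersed in $\mathbb R^p$, **$\rho$-regular** if:

- each unit tangent vector is the initial velocity of a $\rho$-curve of length $\pi\rho$ on the manifold;
- any two points are joined by an intrinsically shortest path which is a $\rho$-curve.

By the Hopf–Rinow theorem, every connected complete smooth immersed manifold with normal curvatures at most $1/\rho$ is $\rho$-regular. So is the cylinder $\Gamma\times\mathbb R^{q-1}$ over a $\rho$-curve $\Gamma$ defined on $\mathbb R$. Indeed, it is isometric to $\mathbb R^q$, and straight lines correspond to $\rho$-curves.

**Admissibility definition.** Let $0<a,b<\infty$. A solution $\theta=(h,g)$ on $\mathbf X$ is **admissible** if:

- $\mathbf X$ is embedded and $a$-regular;
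- $g$ is a $b$-regular immersion of a $q$-dimensional manifold $\mathbf Y$;
- $h:\mathbf X\to\mathbf Y$ is continuous.

Fix $X_0\in\mathbf X$ and **place the origin at $r_\theta(X_0)$**, so that $\|X_0\|=\delta$. Let $L$ be the tangent space to $\mathbf X$ at $X_0$, and let $L_\theta$ be the image of the differential of $g$ at $h(X_0)$. A vector is called **normal** if it is orthogonal to $L_\theta$. The solution is **stationary** at $X_0$ if the vector $X_0$ is normal. This holds for the nearest-point encoder of Ref. [2], and whenever $h(X_0)$ is a critical point of $y\mapsto\|X_0-g(y)\|^2$.

**Note.** The reach of a closed set is the largest radius of an open tube in which nearest points are unique. The nearest-point projection is continuous in that tube [8, Theorem 4.8]. By Federer's criterion [8, Theorem 4.18], a $C^1$ submanifold that is closed in $\mathbb R^p$ has reach at least $\rho$ exactly when it meets no open ball of radius $\rho$ tangent to it. In the smooth case its normal curvatures are then at most $1/\rho$ [14, Proposition 6.1]. For smooth connected manifolds, $\rho$-regularity is thus weaker than having reach at least $\rho$.

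The first lemma collects classical facts about curves of bounded curvature (compare Ref. [7], [13]).

**Lemma 1.** Let $\gamma$ be a $\rho$-curve, $u=\gamma'(0)$, $c(s)=\gamma(s)-\gamma(0)$, and $0<s\le\pi\rho$.

(a) We have $\angle(\gamma'(s),u)\le s/\rho$ and $\|c(s)\|\ge2\rho\sin(s/2\rho)$. Both $\langle c(s),u\rangle$ and $\langle c(s),\gamma'(s)\rangle$ are at least $\rho\sin(s/\rho)$.

(b) For every unit $n\perp u$, we have $\|c(s)-\rho n\|\ge\rho$. If $\|c(s)\|\le2\rho$, then $\angle(c(s),u)\le\arcsin(\|c(s)\|/2\rho)$.

*Proof:* The velocity moves on the unit sphere with speed at most $1/\rho$. This gives the angle bound and

$$\langle c(s),\gamma'(s')\rangle\ge\int_0^s\cos\frac{t-s'}\rho\,dt,\qquad0\le s'\le s.$$

Taking $s'=s/2$, $0$ and $s$ proves (a).

Put $k=(\|c-\rho n\|^2-\rho^2)/2$. Then $k(0)=k'(0)=0$, and almost everywhere $k''\ge1-\|c-\rho n\|/\rho\ge-k/\rho^2$. Hence

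$$k(s)=\rho\int_0^s\sin\frac{s-t}\rho\,\Big(k''(t)+\frac{k(t)}{\rho^2}\Big)dt\ge0.$$

Taking $n$ along the component of $c(s)$ orthogonal to $u$ gives $\sin\angle(c(s),u)\le\|c(s)\|/2\rho$. This angle is at most $\pi/2$ by (a). □

The second lemma replaces the tube hypothesis.

**Lemma 2.** Let $\theta$ be admissible and $H=\delta_\theta(X_0,\varepsilon)$. Let $\gamma:[0,s_1]\to U_\varepsilon(X_0)$ be a path from $X_0$ with $\|\gamma(s)\|+H<2b$ for all $s$. Then $\|\gamma(s_1)-bn\|\ge b-H$ for every unit normal $n$.

*Proof:* Let $d(s)$ be the intrinsic distance from $h(X_0)$ to $h(\gamma(s))$ in the metric induced by $g$. It is continuous, and $d(0)=0$. If $d(s)=\pi b$, Lemma 1(a) applied to a shortest path gives $\|r_\theta(\gamma(s))\|\ge2b$, contrary to the hypothesis. Thus $d(s_1)<\pi b$, and Lemma 1(b) gives $\|r_\theta(\gamma(s_1))-bn\|\ge b$. Now apply the triangle inequality. □

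## 3 The exact bound for local generalization ability

We first define the bound. For $P,Q\ge0$, put

$$\Psi(P,Q,\tau)=\sqrt{(P-a\sin\tau)^2+(Q+a-a\cos\tau)^2},$$

$$\psi_\varepsilon(P,Q)=\min_{0\le\tau\le\tau_\varepsilon}\Psi(P,Q,\tau),\qquad\tau_\varepsilon=2\arcsin\frac{\min(\varepsilon,\sqrt2a)}{2a}.$$

Thus $\psi_\varepsilon$ is the distance from the point $(P,Q)$ to an arc of radius $a$ which leaves the origin along the first axis and bends away from that point. With

$$D=\sqrt{P^2+(Q+a)^2},\qquad\tau_0=\arctan\frac P{Q+a},\tag{3}$$

we have $\Psi^2=D^2+a^2-2aD\cos(\tau_0-\tau)$. The minimum is therefore attained at $\tau=\min(\tau_\varepsilon,\tau_0)$. In particular, $\psi_\varepsilon\ge D-a$, with equality when $\tau_0\le\tau_\varepsilon$.

For $0\le\varphi\le\pi$, put

$$P_\varphi=b\sin\varphi\sin\zeta,\qquad Q_\varphi=\sqrt{(b\cos\varphi-\delta)^2+b^2\sin^2\varphi\cos^2\zeta},$$

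and define

$$F(\varepsilon)=b-\min_{0\le\varphi\le\pi}\psi_\varepsilon(P_\varphi,Q_\varphi),\qquad F_1(\varepsilon)=b-\psi_\varepsilon\big((b-\delta)\sin\zeta,(b-\delta)\cos\zeta\big).\tag{4}$$

Both quantities are at least $\delta$, as is seen by taking $\tau=\varphi=0$.

**Theorem 1.** Let $\theta$ be admissible and stationary at $X_0$, and let $\delta<\min(a,b)$. Then, for every $\varepsilon>0$,

$$\delta_\theta(X_0,\varepsilon)\ge F(\varepsilon).\tag{5}$$

If $p=q+1$, then also

$$\delta_\theta(X_0,\varepsilon)\ge F_1(\varepsilon).\tag{6}$$

*Proof:* Write $H=\delta_\theta(X_0,\varepsilon)$.

**Step 1 [Monotonicity].** Let $(P,Q)=V(\cos\omega,\sin\omega)$ with $0\le\omega\le\pi/2$. Put $t=2a\sin(\tau/2)$, which ranges over $[0,\min(\varepsilon,\sqrt2a)]$. Then

$$\Psi^2=V^2+t^2-2Vt\cos\Big(\omega+\arcsin\frac t{2a}\Big).\tag{7}$$

This expression is nondecreasing in $\omega$. It does not increase when $(V,t)$ is replaced by $(\lambda V,\lambda t)$ with $0\le\lambda\le1$. Hence $\psi_\varepsilon$ is nondecreasing in both $V$ and $\omega$.

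**Step 2 [One tangent ball].** Let $u\in L$ be a unit vector with $\langle X_0,u\rangle\ge0$, and let $n$ be a unit normal. Put $v=bn-X_0$, $P=\langle v,u\rangle$ and $Q=\|v-Pu\|$, and assume $P\ge0$. We claim that

$$H\ge b-\psi_\varepsilon(P,Q).\tag{8}$$

Abbreviate $\psi=\psi_\varepsilon(P,Q)$, let $\tau$ attain this minimum, and put $t=2a\sin(\tau/2)\le\varepsilon$. Take an $a$-curve $\gamma$ on $\mathbf X$ with $\gamma(0)=X_0$ and $\gamma'(0)=u$. By Lemma 1(a), it first reaches distance $t$ from $X_0$ at a time $s_1\le a\tau\le\pi a/2$. If $t>0$, Lemma 1(b) shows that $\gamma(s_1)-X_0$ makes an angle at most $\tau/2$ with $u$. In all cases (7) gives

$$\|\gamma(s_1)-bn\|\le\psi.\tag{9}$$

For $s\le s_1$, the inequality $\langle X_0,u\rangle\ge0$ and Lemma 1(a) give

$$\langle\gamma(s),\gamma'(s)\rangle=\langle X_0,\gamma'(s)\rangle+\langle\gamma(s)-X_0,\gamma'(s)\rangle\ge(a-\delta)\sin(s/a)\ge0.$$

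So $\|\gamma(s)\|\le\|\gamma(s_1)\|\le b+\psi$. If $H<b-\psi$, then Lemma 2 applies and contradicts (9). This proves (8).

**Step 3 [Choice of the ball].** If $\zeta=0$, then $F=F_1=\delta$ and there is nothing to prove. Otherwise, choose a unit $u\in L$ whose normal component is $f\sin\zeta$ with $\|f\|=1$. Choose its sign so that $\langle X_0,u\rangle\ge0$. Put $e=X_0/\delta$, or $e=f$ if $\delta=0$. By stationarity, $e$ is normal and $\beta_0=\angle(e,f)\le\pi/2$.

If $p=q+1$, then $e=f$, and (8) with $n=e$ is (6).

To prove (5), let $V(\beta)$ be the positive root of $V^2+2\delta V\cos\beta=b^2-\delta^2$. It is nondecreasing on $[0,\pi]$. Given $\varphi$, define $\beta\in[0,\pi]$ by

$$(b\cos\varphi-\delta,\ b\sin\varphi)=V(\beta)(\cos\beta,\sin\beta).$$

Then $P_\varphi^2+Q_\varphi^2=V(\beta)^2$ and $P_\varphi=V(\beta)\sin\beta\sin\zeta$.

Let $\hat v$ be the unit vector on the shortest arc from $e$ to $f$ at the angle $\beta'=\min(\beta,\beta_0)$ from $e$. The vector $X_0+V(\beta')\hat v$ is normal and has length $b$, so it equals $bn$ for a unit normal $n$. Moreover,

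$$V(\beta')\le V(\beta),\qquad\langle\hat v,u\rangle=\sin\zeta\cos(\beta_0-\beta')\ge\sin\zeta\sin\beta.$$

Steps 1 and 2 now give $H\ge b-\psi_\varepsilon(P_\varphi,Q_\varphi)$. Since $\varphi$ was arbitrary, (5) follows. □

The next example shows when a tangent mismatch is compatible with a constant error.

**Example 2.** Let $0<\delta<\min(a,b)$, $0<\zeta<\pi/2$ and $\Lambda\le0$. For $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=\zeta$, put $\lambda=\delta/(\tan\alpha_1+\tan\alpha_2)$. Take the two helices

$$X(t)=\lambda(\tan\alpha_1\cos t,\ \tan\alpha_1\sin t,\ t),\qquad g(t)=\lambda(-\tan\alpha_2\cos t,\ -\tan\alpha_2\sin t,\ t),$$

and let $h(X(t))=t$. The vector $X(t)-g(t)$ has length $\delta$ and is orthogonal to both tangents, which form the angle $\zeta$. The curvatures $\kappa_i=\sin\alpha_i\cos\alpha_i/\lambda$ satisfy

$$1-\delta\kappa_1=\cos\zeta\,\frac{\cos\alpha_1}{\cos\alpha_2},\qquad1-\delta\kappa_2=\cos\zeta\,\frac{\cos\alpha_2}{\cos\alpha_1}.$$

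As $\alpha_1$ varies, the first expression takes every value in $[\cos^2\zeta,1]$. Choose it equal to $\max(1-\delta/a,\cos^2\zeta)$. The second is then $\min\big(\cos^2\zeta/(1-\delta/a),1\big)$, which is at least $1-\delta/b$ because $\Lambda\le0$. Thus $\kappa_1\le1/a$ and $\kappa_2\le1/b$, and the solution is admissible. □

We shall use the following **model configuration** in $\mathbb R^3$, with orthonormal basis $e_0,e_1,e_2$:

$$X_0=\delta e_1,\qquad u=e_0\cos\zeta+e_2\sin\zeta,\qquad n_\varphi=e_1\cos\varphi+e_2\sin\varphi.\tag{10}$$

The components of $bn_\varphi-X_0$ along $u$ and orthogonal to $u$ have lengths $P_\varphi$ and $Q_\varphi$.

**Corollary of Theorem 1.** Let $\delta<\min(a,b)$, and let $\Lambda$ be given by (2).

(a) If $\Lambda\le0$, then $F(\varepsilon)=\delta$ for all $\varepsilon$.

(b) If $\Lambda>0$, then $F(\varepsilon)>\delta$ for all $\varepsilon>0$, and $F^2(\varepsilon)=\delta^2+\Lambda\varepsilon^2+o(\varepsilon^2)$ as $\varepsilon\to0$.

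(c) If $\Lambda>0$ and $\varepsilon\ge\sqrt2\min(a,b)\sin\zeta$, then

$$F(\varepsilon)=a+b-\sqrt{a_*^2+b_*^2+2a_*b_*\cos\zeta+\delta^2},\tag{11}$$

where $a_*=\sqrt{a^2-\delta^2/\sin^2\zeta}$ and $b_*=\sqrt{b^2-\delta^2/\sin^2\zeta}$.

In particular, under the hypotheses of Theorem 1,

$$\delta_\theta^2(X_0,\varepsilon)\ge\delta^2+\varepsilon^2\max(\Lambda,0)+o(\varepsilon^2).\tag{12}$$

*Proof:* (a) The condition $\Lambda\le0$ implies that either $\zeta=0$, or $\delta>0$ and $0<\zeta<\pi/2$. The first case was noted in Step 3. In the second, apply (5) to Example 2.

(b) In the model (10), consider a point $X$ with $e_0$-coordinate $\xi$ and distance $S$ from the $e_0$-axis. Put

$$\Delta(X)=b-\min_{\varphi\in\mathbb R}\|X-bn_\varphi\|=b-\sqrt{(b-S)^2+\xi^2}.$$

At arc length $t$, a circle of radius $a$ deviates from the corresponding point of its tangent line by at most $t^2/2a$. Hence

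$$F(\varepsilon)\ge\Delta(X_0+tu)-\frac{t^2}{2a},\qquad0\le t\le\min(\varepsilon,a).$$

Next, let $\tilde X(t)=X_0+a\sin(t/a)\,u-a(1-\cos(t/a))e_1$. The triangle inequality in $u^\perp$ gives $\Psi(P_\varphi,Q_\varphi,t/a)\ge\|bn_\varphi-\tilde X(t)\|$, so

$$F(\varepsilon)\le\max_{0\le t\le a\tau_\varepsilon}\Delta(\tilde X(t)).$$

Both $\Delta(X_0+tu)-t^2/2a$ and $\Delta(\tilde X(t))$ equal $\delta+\Lambda t^2/(2\delta)+O(t^4)$ if $\delta>0$, and $t\sin\zeta+O(t^2)$ if $\delta=0$. Since $a\tau_\varepsilon=\varepsilon+O(\varepsilon^3)$, the expansion follows. The strict inequality follows because $F$ is nondecreasing.

(c) The condition $\Lambda>0$ gives $\sin^2\zeta>\max(\delta/a,\delta/b)$. Thus $\nu=\delta/\sin\zeta<\min(a,b)$. Put $x=\cos\varphi$ and $z=bx\sin\zeta-\nu$. Then $Q_\varphi^2=z^2+b_*^2\cos^2\zeta$, and (3) becomes

$$D^2=a_*^2+b_*^2+\delta^2-2\nu z+2a\sqrt{z^2+b_*^2\cos^2\zeta}.\tag{13}$$

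Let $D_*$ denote the square root in (11). Since $a^2=\nu^2+a_*^2$, the Cauchy–Schwarz inequality gives $D\ge D_*$. Equality holds at $z=\nu b_*\cos\zeta/a_*$, which corresponds to some $x_*\ge0$.

The right side of (13) is convex in $x\in\mathbb R$, and its derivative at $x=1$ is $2ab\Lambda>0$. Hence $x_*<1$, and $D=D_*$ for some $\varphi\in[0,\pi]$.

Formula (3) now gives $D_*\ge a$. Both $D_*$ and the condition $\Lambda>0$ are symmetric in $a$ and $b$, so $D_*\ge b$ as well. For this $\varphi$,

$$2a\sin\frac{\tau_0}2\le\sqrt2\,a\sin\tau_0=\frac{\sqrt2\,aP_\varphi}{D_*}\le\sqrt2\min(a,b)\sin\zeta\le\varepsilon.$$

Thus $\tau_0\le\tau_\varepsilon$, and the minimum in (4) equals $D_*-a$. □

**Note.** As $\varepsilon\to0$, the proofs use only short geodesics issuing from $X_0$ and from $h(X_0)$. So (12) also holds for the smooth, possibly incomplete manifolds of Ref. [2], with $1/a$ and $1/b$ bounding the normal curvatures near these two points.

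**Note.** Inequality (1) remains true for $\delta=0$ by (12). It is also true if the vector $X_0$ is not orthogonal to $L$, since (8) with $n=X_0/\delta$ then gives growth of first order in $\varepsilon$. It fails at every local maximum of the error at which $\delta>0$ and $\zeta>0$.

## 4 Extremal solutions

We now show that Theorem 1 cannot be improved.

**Theorem 2.** Let $a,b,\varepsilon>0$, $0\le\delta<\min(a,b)$, $0\le\zeta<\pi/2$ and $1\le q<p$. There is an admissible solution, stationary at a point $X_0$ with the given $\delta$ and $\zeta$, such that

$$\delta_\theta(X_0,\varepsilon)=\begin{cases}F(\varepsilon),&p\ge q+2,\\F_1(\varepsilon),&p=q+1.\end{cases}$$

Both manifolds are embedded, closed in $\mathbb R^p$, and covered by a single chart. If $p=q+1$ or $\zeta\le\pi/4$, one can require in addition that their reaches are at least $a$ and $b$, and that $r_\theta$ is the nearest-point projection on $U_\varepsilon(X_0)$.

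The proof occupies Sections 4.1–4.3. By Theorem 1, it suffices to make the error on $U_\varepsilon(X_0)$ at most the stated value. It also suffices to construct curves in $\mathbb R^3$ or $\mathbb R^2$: we then multiply both by $\mathbb R^{q-1}$ and let $r_\theta$ act as the identity on that factor. For $\zeta=0$ we take parallel lines, so assume $\zeta>0$.

### 4.1 Codimension at least two

Example 2 settles the case $\Lambda\le0$. Let $\Lambda>0$ and work in the model (10). Let $\varphi$ attain the minimum in (4), and write

$$P=P_\varphi,\quad Q=Q_\varphi,\quad n=n_\varphi,\quad C=bn,\quad\tau=\min(\tau_\varepsilon,\tau_0),\quad F=F(\varepsilon).$$

We have $Q>0$, since $\zeta<\pi/2$ and $\delta<b$. We have $\tau>0$, since $F>\delta$ while $\Psi(P,Q,0)\ge b-\delta$. Hence $P>0$ and $0<\varphi<\pi$.

Define a unit vector $m\perp u$ by $C-X_0=Pu+Qm$, and consider the arc

$$\gamma(t)=X_0+a\sin t\,u-a(1-\cos t)\,m,\qquad0\le t\le\tau.\tag{14}$$

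Its endpoint $X_1=\gamma(\tau)$ satisfies $\|X_1-C\|=b-F>0$. Put $k=(X_1-C)/(b-F)$.

**Step 1 [The endpoint].** Let $n'=dn_\varphi/d\varphi$. Then $dP_\varphi/d\varphi=b\langle n',u\rangle$ and $dQ_\varphi/d\varphi=b\langle n',m\rangle$. Minimality in $\varphi$, with $\tau$ fixed, gives

$$0=\tfrac12\,\partial_\varphi\Psi^2=b\langle n',C-X_1\rangle.$$

Thus $X_1$ lies in the plane $\Pi=\mathrm{Span}(e_0,n)$. Let $\Sigma\subset\Pi$ be the circle with center $C$ and radius $b$. It passes through the origin with tangent $e_0$. Its nearest point to $X_0$ is the origin, at distance $\delta$. Its nearest point to $X_1$ is $Z_1=C+bk$, at distance $F$.

**Step 2 [The error along the arc].** The plane of $\gamma$ contains $C$. In suitable orthonormal coordinates in that plane, with $D$ as in (3),

$$\gamma(t)-C=(D-a\cos\vartheta,\ a\sin\vartheta),\qquad\vartheta=\tau_0-t\in[\tau_0-\tau,\tau_0]\subset[0,\pi/2).$$

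Let $W=D^2+a^2-2aD\cos\vartheta$ be the squared length of this vector, and let $\chi\in[0,\pi/2)$ be its polar angle. The quantity $W$ increases with $\vartheta$. So does $\chi$, because

$$\frac{d\chi}{d\vartheta}=\frac{a(D\cos\vartheta-a)}W\ge\frac{aQ}W>0.\tag{15}$$

Let $\chi_1$ be the polar angle of $k$, and put

$$z=\langle\gamma-C,k\rangle=(D-a\cos\vartheta)\cos\chi_1+a\sin\vartheta\sin\chi_1=\sqrt W\cos(\chi-\chi_1)>0.$$

Regard $z$ as a function of $W$. Since $\cos\vartheta$ is a decreasing affine function of $W$, the first formula shows that $z'\ge0$ and $z''\le0$ in the interior of the range. The second shows that $z/W$ decreases, so $z\ge Wz'$.

Write $\gamma-C=zk+\sqrt{W-z^2}\,k^\perp$, where $k^\perp$ is a fixed unit vector orthogonal to $k$, and put $\mu=\langle k^\perp,n'\rangle^2\in[0,1]$. The projection of $\gamma-C$ onto $\Pi$ has squared length $G=(1-\mu)W+\mu z^2>0$, and

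$$\operatorname{dist}^2(\gamma,\Sigma)=W+b^2-2b\sqrt G.\tag{16}$$

Differentiation gives

$$(G')^2-2GG''=(1-\mu)^2+4\mu(1-\mu)z'(z-Wz')-4\mu Gzz''\ge0.$$

Hence $\sqrt G$ is concave, and (16) is convex in $W$. Its endpoint values are $F^2$ and $\delta^2$. Therefore $\operatorname{dist}(\gamma(t),\Sigma)\le F$ on the whole arc.

Let $r_\theta(\gamma(t))$ be the nearest point of $\Sigma$. Seen from $C$, it makes the angle $\arctan\big(\sqrt{1-\mu}\,\tan(\chi-\chi_1)\big)$ with $k$. So it moves continuously and monotonically from $0$ to $Z_1$ along an arc $\sigma\subset\Sigma$ shorter than a quarter of the circle.

**Step 3 [A common axis].** From $\langle C-X_0,e_0\rangle=0$ we get $\langle m,e_0\rangle=-P\cos\zeta/Q<0$. Then (14) gives $\langle k,e_0\rangle>0$. In particular, $\sigma$ is nondegenerate and starts in the direction $e_0$.

On the other hand, $P=D\sin\tau_0>a\sin\tau$, so $\langle k,u\rangle<0$. The shortest arc of unit vectors from $e_0$ to $u$ therefore contains a vector $\ell\perp k$. This vector is also orthogonal to $e_1$, and it makes angles at most $\zeta$ with $e_0$ and $u$.

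Each of the arcs $\gamma$ and $\sigma$ lies in a plane parallel to $k$. Along $\sigma$, the angle between the unit tangent and $k$ increases to $\pi/2$. Along $\gamma$, the angle between the unit tangent and $-k$ increases, since $-k$ is a positive combination of $u$ and $m$. It ends at a value at most $\pi/2$, since $\|\gamma(t)-C\|$ is nonincreasing.

In both cases, the $\ell$-component of the unit tangent is a positive constant times the sine of this angle, so it does not decrease. Thus all tangents of both arcs make angles at most $\zeta$ with $\ell$.

**Step 4 [Completing the curves].** The rotation by $\pi$ about the $e_1$-axis fixes $X_0$ and $0$ and reverses $u$, $e_0$ and $\ell$. Adjoin the images of $\gamma$ and $\sigma$ under this rotation, and extend $r_\theta$ by symmetry. The resulting curves are $C^1$. There are two cases.

- Suppose that $\tau=\tau_\varepsilon<\tau_0$. Then $\|X_1-X_0\|=\varepsilon$. Prolong both curves by tangent rays, and match the rays by arc length. Apart from their initial points, the rays of the Data curve lie outside $U_\varepsilon(X_0)$.
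- Suppose that $\tau=\tau_0$. Then the tangents at $X_1$ and $Z_1$ are both orthogonal to $k$. The rotation by $\pi$ about the line $X_1Z_1$ reverses these tangents and $\ell$, so it continues both curves in the same way. Repeat such rotations indefinitely at both ends. The error is then at most $F$ on the entire Data curve.

We obtain an $a$-curve and a $b$-curve, both defined on $\mathbb R$, whose tangents stay within the angle $\zeta$ of $\ell$. Both are therefore graphs over the line $\mathbb R\ell$. Let $g$ be the arc-length parameterization of the second curve and $h=g^{-1}\circ r_\theta$. This solution is admissible and stationary at $X_0$, and $\delta_\theta(X_0,\varepsilon)\le F$.

### 4.2 Codimension one

In the plane with basis $e_0,e_1$, put

$$X_0=\delta e_1,\qquad u=e_0\cos\zeta+e_1\sin\zeta,\qquad m=-e_0\sin\zeta+e_1\cos\zeta.$$

For each sign, let $C_\pm=\pm be_1$ and $(P_\pm,Q_\pm)=(b\mp\delta)(\sin\zeta,\cos\zeta)$. Then $C_\pm-X_0=\pm(P_\pm u+Q_\pm m)$. Let $\gamma_\pm$ be the arc (14) with $u,m$ replaced by $\pm u,\pm m$, and with $\tau=\min(\tau_\varepsilon,\tau_0)$ computed from $(P_\pm,Q_\pm)$.

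Define $r_\theta$ on $\gamma_\pm$ as the radial projection onto the circle with center $C_\pm$ and radius $b$. By (15), the image moves monotonically. It starts from the origin in the direction $\pm e_0$.

The distance $\|\gamma_\pm-C_\pm\|$ decreases from $b\mp\delta$ to $\psi_\varepsilon(P_\pm,Q_\pm)$. By the monotonicity of $\psi_\varepsilon$, this last number is at least $\psi_\varepsilon(P_+,Q_+)=b-F_1(\varepsilon)$. The error on both arcs is therefore at most $\max(\delta,F_1(\varepsilon))=F_1(\varepsilon)$.

Prolong the curves by tangent rays matched by arc length. On a side where $\tau=\tau_0$, the two rays are parallel and the error stays constant. On a side where $\tau<\tau_0$, the Data ray leaves $U_\varepsilon(X_0)$ immediately. Since $\tau_0<\zeta$, all tangents of both curves have slope angles in $[0,\zeta]$. So both curves are graphs over $\mathbb Re_0$, and we define $g$ and $h$ as before.

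### 4.3 Reach of the extremal curves

**Lemma 3.** Let $\Gamma$ be a $\rho$-curve defined on $\mathbb R$ whose tangents make angles at most $\alpha<\pi/2$ with a fixed vector. If $\Gamma\subset\mathbb R^2$ or $\alpha\le\pi/4$, then $\Gamma$ has reach at least $\rho$.

*Proof:* We check Federer's criterion. Let $\alpha\le\pi/4$. Points within arc length $\pi\rho$ of a point of tangency avoid the open tangent ball by Lemma 1(b). All other points are at distance at least $\pi\rho\cos\alpha>2\rho$ from the point of tangency.

For a planar graph, the sine of the slope angle is a $1/\rho$-Lipschitz function of the abscissa. For the two tangent semicircles, it is affine with derivative $\pm1/\rho$. Comparing slopes and integrating shows that the graph stays below the upper tangent disc and above the lower one. □

If $p=q+1$ or $\zeta\le\pi/4$, Lemma 3 applies to all the curves above, including those of Example 2. Passing to cylinders preserves the reach.

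The errors on $U_\varepsilon(X_0)$ are less than $b$, so the nearest-point projection is continuous there. It sends $X_0$ to the origin and does not increase any error. Use it as the new $r_\theta$, and extend $g^{-1}\circ r_\theta$ from $U_\varepsilon(X_0)$ to a continuous mapping $h:\mathbf X\to\mathbb R^q$ by Tietze's theorem. This completes the proof of Theorem 2. □

**Note.** The curves built from arcs are of class $C^{1,1}$. Convolution with a narrow even kernel gives smooth curves with arbitrarily close parameters and errors. Stationarity is preserved by symmetry in Section 4.1, and by using the nearest-point projection in Section 4.2. So no larger continuous bound holds even for smooth manifolds.

## 5 Tangent proximity from reconstruction accuracy

Read in the opposite direction, these bounds limit the tangent error of an accurate solution. We first drop stationarity, so that the encoder is only assumed to be continuous.

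**Theorem 3.** Let $\theta$ be admissible, and put $\kappa=1/a+1/b$. For all $X_0\in\mathbf X$ and $\varepsilon>0$,

$$\delta_\theta(X_0,\varepsilon)\ge t\sin\zeta-\frac{\kappa t^2}2,\qquad t=\min\Big(\varepsilon,\frac{\sin\zeta}\kappa\Big).\tag{17}$$

In particular, for $\varepsilon\ge\sin\zeta/\kappa$,

$$\sin^2\zeta\le2\Big(\frac1a+\frac1b\Big)\,\delta_\theta(X_0,\varepsilon).\tag{18}$$

The constant $2$ is optimal for all $a,b,p,q$.

*Proof:* Assume $\zeta>0$, and suppose that $H=\delta_\theta(X_0,\varepsilon)$ violates (17). Then $\|X_0\|\le H<1/(2\kappa)<b/2$, and $t<b$.

Choose a unit $u\in L$ with normal component $f\sin\zeta$, $\|f\|=1$. Let $\gamma_\pm$ be $a$-curves of length $t$ on $\mathbf X$ that start at $X_0$ with velocities $\pm u$. Along them, $\|\gamma_\pm\|+H\le2H+t<2b$. Lemma 2 therefore gives $\|\gamma_\pm(t)\mp bf\|\ge b-H$.

Put $K=H+t^2/2a$, so that $\|X_0\|\le K<t\sin\zeta<b$. Since $\|\gamma_\pm(t)-X_0\mp tu\|\le t^2/2a$, we obtain

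$$\|X_0\pm(tu-bf)\|\ge b-K.$$

Squaring and averaging over the two signs gives

$$\|X_0\|^2+t^2-2bt\sin\zeta+b^2\ge b^2-2bK+K^2.$$

Hence $K\ge t\sin\zeta-t^2/2b$. This is (17), contrary to our assumption.

For optimality, apply Theorem 2 with $\delta=0$ and $\varepsilon\ge\sqrt2a$. In every codimension the resulting error is $a+b-\sqrt{a^2+b^2+2ab\cos\zeta}$, which is asymptotic to $\zeta^2/(2\kappa)$ as $\zeta\to0$. □

Thus, under curvature bounds, uniform reconstruction accuracy already implies the Tangent Bundle proximity required in Ref. [2], with a constant independent of $p$ and $q$. For the nearest-point projection, the relation is exact and has a topological consequence.

**Theorem 4.** Let $\mathbf X$ and $\mathbf X_g$ be $q$-dimensional embedded manifolds, closed in $\mathbb R^p$. Suppose that they are $a$-regular and $b$-regular and have reaches at least $a$ and $b$, respectively. If

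$$H:=\sup_{X\in\mathbf X}\operatorname{dist}(X,\mathbf X_g)<H_*:=a+b-\sqrt{a^2+b^2},$$

then the nearest-point projection $r:\mathbf X\to\mathbf X_g$ has the following properties.

(a) The largest principal angle between the tangent spaces at $X$ and $r(X)$ satisfies

$$\cos\zeta\ge1-\frac{H(2a+2b-H)}{2ab}>0.\tag{19}$$

(b) The mapping $r$ is a homeomorphism, and $X\mapsto(1-t)X+t\,r(X)$, $0\le t\le1$, is an isotopy through embeddings.

For all $a,b,p,q$, equality in (19) is attained for each $H<H_*$, and (b) fails if $H_*$ is replaced by any larger number.

*Proof:* Since $H_*<\min(a,b)$, the projection is continuous and Theorem 1 applies at every point. In (4), take $\cos\varphi=\delta/b$ and $\varepsilon=\sqrt2a$. Then $(P_\varphi,Q_\varphi)=\sqrt{b^2-\delta^2}\,(\sin\zeta,\cos\zeta)$, and (3) gives

$$H\ge a+b-D\ge a+b-\sqrt{a^2+b^2+2ab\cos\zeta}.$$

Rearranging proves (19).

Suppose that $r$ is not injective near some point $X$. Then there are points $X_j\ne X_j'$ tending to $X$ with $r(X_j)=r(X_j')$. The vector $X_j-X_j'$ is orthogonal to $\mathbf X_g$ at $r(X_j)$. A limit of its directions is thus tangent to $\mathbf X$ at $X$ and orthogonal to $\mathbf X_g$ at $r(X)$, contradicting (19). By invariance of domain, $r$ is a local homeomorphism. It is proper because it moves points by at most $H$, so it is a covering of the connected manifold $\mathbf X_g$.

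Now let $r(X)=r(X')=Z$, and let $B$ be the closed ball with center $Z$ and radius $H$. The intersection of a closed set with a ball of radius less than its reach is geodesically convex [4, Corollary 1]. So $X$ and $X'$ are joined by a path in $\mathbf X\cap B$.

Inside $B$, this path is homotopic with fixed ends to the broken line $XZX'$. The projection onto $\mathbf X_g$ is continuous on $B$ and sends that broken line to $Z$. The image of the path is therefore a contractible loop. Its lift must be closed, so $X=X'$ and $r$ is a homeomorphism. Each intermediate mapping in (b) is an embedding, because following it by the projection gives $r$.

For sharpness, let $0<H<\min(a,b)$. Take two planar discs of radii $a$ and $b$ whose centers lie on a vertical line at distance $D=a+b-H$. From one vertex of their common lens, follow the two boundary arcs to the line of centers, and prolong them by horizontal rays. Complete both curves by reflection through the vertex.

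Since $D>\max(a,b)$, the curves are graphs with bounded slopes. By Lemma 3, their reaches are at least $a$ and $b$. Their vertical separation is at most $H$. When both are oriented from left to right, they cross at an angle $\alpha$ with $D^2=a^2+b^2+2ab\cos\alpha$.

If $H<H_*$, this gives equality in (19); the case $H=0$ is trivial. If $H>H_*$, then $\alpha>\pi/2$, and the projection sends points just to the right of the crossing to its left. A continuous injection of a line is monotone, and a decreasing one cannot move all points by a bounded amount. So the projection is not injective. Cylinders over these curves give examples for all $p$ and $q$. □

**Note.** For $a=b=\rho$, the threshold is $(2-\sqrt2)\rho$, and (19) reads $\cos(\zeta/2)\ge1-H/(2\rho)$. The constant found for hypersurfaces in Ref. [6] therefore holds in every codimension, and only the one-sided distance from the data to the Estimated manifold is needed.
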